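# Optimal execution in a fluid limit order book with price-dependent order flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the purchase of a block of shares, smaller than the total displayed depth, with limit and market orders in the fluid queueing model of Maglaras, Moallemi and Zheng (2015). We drop their assumption that all ask queues refill at the same net rate. When the flow of market sell orders is nondecreasing in the price, we characterize the optimal policy for arbitrary refill rates and any spread: while her limit order waits, the trader raises the price in stages according to an index of her queue position. If, in addition, the spread is one tick or the sell flow is constant, we obtain an exact formula for the cost. The number of stages can be arbitrarily large even with equal refill rates, so the earlier single-price policy needs a further hypothesis. For a one-tick spread on an arbitrary price grid, the optimal cost can be approximated in polynomial time under our monotonicity condition, and is NP-hard to compute without it.

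## 1. Introduction

An algorithm that must buy shares within a few minutes can take liquidity at the ask or wait in the queue at the bid. These two activities interact. Emptying an ask queue raises the price of every later purchase, but a higher price also attracts sellers. Some of them refill the ask. Others trade against the bid, which moves the buyer's limit order toward the front of its queue.

Maglaras, Moallemi and Zheng (2015), henceforth MMZ, formulate this problem in a fluid model of a limit order book. Their Theorem 1 prescribes one limit order at time zero, market orders that keep the best ask nearly empty without moving it, and a final cleanup trade. It assumes that the net refill rate $\kappa_i$ is the same at every price level $i$ (their Assumption 6). MMZ observe that this rate should increase with the price, and they leave that case open. Their model also lets the rate $m_i$ of market sell orders depend on the price, but their policy uses only its initial value.

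We allow both rates to vary. Throughout, the order is smaller than the total displayed depth. Our contributions are as follows.

(a) For arbitrary $\kappa_i\ge0$, nondecreasing $m_i$ and any spread, we characterize the optimal policy (Theorem 1). We treat the original control problem, whereas Theorem 1 of MMZ concerns a simplified program. The price path is governed by an index of the number of shares ahead of the trader in the queue.

(b) If, in addition, the spread is one tick or $m_i$ is constant, we give an exact formula for the optimal cost (Theorem 2). For a one-tick spread and nonincreasing $\kappa_i$, it extends to arbitrary $m_i$ (Corollary 1).

(c) The MMZ policy is optimal if neither rate ever exceeds its initial value (Proposition 1). Under their stated assumptions it can fail (Example 1), and the optimum can require arbitrarily many price stages (Proposition 2).

(d) For a one-tick spread and rational data, the optimal cost can be computed to any precision in polynomial time if $m_i$ is nondecreasing. For general $m_i$, on a grid that need not be uniform, the problem is NP-hard (Theorem 3).

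**Literature review.** The closest work is MMZ, which builds on the queueing description of Cont et al. (2010). We take from MMZ the model, the device of holding an ask queue just above zero, and the draining time of the bid queue at a fixed price. Guo et al. (2015) derive fluid limits for the position of an order in its queue. Cont and Kukanov (2013) optimize a static split between limit and market orders. Lehalle et al. (2018) include queue position in a stochastic control problem, which they solve numerically. Barzykin et al. (2026) obtain explicit optimal quotes in a reduced-form model that does not track queue position.

A second literature considers market orders alone in a resilient book; see Obizhaeva and Wang (2013) and Alfonsi et al. (2010). For a book of arbitrary shape, Predoiu et al. (2011) show by convexification that three block trades and two periods of steady trading suffice. Our Lemma 2 and the two-level assertion in Theorem 1(d) are counterparts of their result, and that idea is theirs. The new part here is the waiting phase created by time priority, for which no such bound holds.

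Bank and Fruth (2014) use a time change and concave envelopes to treat time-varying liquidity. Two of our tools are classical: using a monotone state variable as the clock, and the convexity of positive sums of exponentials familiar from geometric programming.

Section 2 describes the book, and Section 3 reduces the control problem to finite dimensions. Section 4 gives the optimal policy and Section 5 its cost. Section 6 examines the role of the assumptions. Proofs are in the Appendix.

## 2. The Limit Order Book

We restate the model defined by Assumptions 1–5 of MMZ, numbering levels from the initial best ask.

**Prices.** The ask prices are $p_0<\dots<p_N$. The best-ask level at time $t$ is $a_t$. It starts at $0$ and rises whenever the current ask queue is emptied. The bid side then shifts up with it and keeps its priorities. When $a_t=i$, the best-bid price is $b_i<p_i$, where $b_0<\dots<b_N$. The spread is *one tick* if $b_i=p_{i-1}$ for all $i\ge1$.

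**Ask queues.** Sell limit orders reach level $i\ge a_t$ at rate $\lambda_i$, and resting orders are canceled at rate $\gamma>0$ per share. While $a_t=i$, other buyers remove shares at rate $\mu_i\ge0$. Write $\kappa_i:=\lambda_i-\mu_i$, and let $q_i>0$ be the initial queue length.

**Assumption 1 (Rates and Initial Book).** *For all $i$, $\kappa_i\ge0$. For $i\ge1$, $q_i=\lambda_i/\gamma$.*

Thus $\gamma q_i\ge\kappa_i$ for $i\ge1$, while $q_0$ is arbitrary. Queue $i$ stays at $q_i$ until it becomes the best ask. From then until it empties,

$$dQ_i=(\kappa_i-\gamma Q_i)\,dt-dX_i, \tag{1}$$

where $X_i$ counts the trader's purchases at $p_i$. If she leaves the best ask alone for a time $l$, its length becomes

$$u_i(l):=\frac{\kappa_i}{\gamma}+\Big(q_i-\frac{\kappa_i}{\gamma}\Big)e^{-\gamma l}. \tag{2}$$

Note that $0<u_i(l)\le q_i+\kappa_i l$, with strict inequality for $l>0$.

**The bid queue.** While $a_t=i$, market sell orders arrive at rate $m_i>0$. New buy limit orders arrive fast enough that the best bid never empties. Initially $Z>0$ shares stand ahead of the trader. Their number obeys

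$$\dot z=-m_{a_t}-\gamma z,\qquad z(0)=Z, \tag{3}$$

until the *draining time* $D$ at which it reaches zero.

## 3. The Optimal Execution Problem

The trader must buy $C>0$ shares during $[0,T]$, where $T>0$, without emptying level $N$. Her market orders consist of finitely many blocks and an absolutely continuous flow. She may post and withdraw limit orders at the best bid at any time. These receive no fills before $D$, and fills at rate at most $m_{a_t}$ afterwards. An order posted at time zero is filled at that full rate from $D$ until it is complete. Let $V$ be the infimum of her total payment.

**Assumption 2 (Order Size).** *$C<\sum_{i=0}^N q_i$.*

Assumptions 1 and 2 hold throughout.

**Plans.** Let $w_i$ and $v_i$ denote the times spent at level $i$ before and after the queue ahead has drained. Write $|w|:=\sum_i w_i$. Let $m^w(t)$ be the step function that equals $m_0$ for a time $w_0$, then $m_1$ for a time $w_1$, and so on. Solving (3) shows that the queue has drained by time $|w|$ exactly when $G(w)\le0$, where

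$$G(w):=e^{-\gamma|w|}\Big(Z-\int_0^{|w|}e^{\gamma t}m^w(t)\,dt\Big). \tag{4}$$

**Definition 1 (Plan).** *Let $0\le k\le n\le N$. A plan of type $(k,n)$ consists of $w,v,x,y\in\mathbb R_+^{n+1}$ such that, with $l:=w+v$,*

$$w_i=0\ \ (i>k),\qquad v_i=0\ \ (i<k),\qquad G(w)\le0, \tag{5}$$

$$x_i\le q_i+\kappa_il_i,\qquad y_i\le m_iv_i\qquad(i\le n), \tag{6}$$

$$x_i\ge u_i(l_i)\qquad(i<n), \tag{7}$$

$$\sum_i(x_i+y_i)=C,\qquad\sum_il_i=T. \tag{8}$$

*A market-only plan, of type $(\infty,n)$, has $w=y=0$ in place of (5). The cost of a plan is $\sum_i(p_ix_i+b_iy_i)$. A plan with $G(w)=0$ is called tight.*

Here $x_i$ and $y_i$ are the shares bought with market and limit orders while the best ask is at level $i$. Waiting ends at level $k$, and the execution ends at level $n$. We pad vectors with zeros when convenient.

To implement a plan, choose $\theta_i\in[0,1]$ such that

$$x_i=(1-\theta_i)(q_i+\kappa_il_i)+\theta_iu_i(l_i)\mathbf 1\{i<n\}. \tag{9}$$

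Post a limit order for $\sum_iy_i$ shares at time zero. On reaching level $i$, buy a block of $(1-\theta_i)q_i$ shares, and then buy at rate $(1-\theta_i)\kappa_i$ for a time $l_i$. If $i<n$, finish by buying the remaining $\theta_iu_i(l_i)$ shares.

**Lemma 1 (Reduction to Plans).** *A cheapest plan exists, and its cost is $V$. Any plan can be implemented as above at an additional cost of at most $O(\varepsilon)$, by replacing each $\theta_i=0$ with a small $\varepsilon>0$ and making up the $O(\varepsilon)$ missing shares with market orders.*

As in MMZ, $\varepsilon$ is needed because a queue held exactly at zero would move the price. Optimal policies are understood in this limiting sense.

## 4. The Optimal Execution Policy

We first solve the problem without limit orders (Lemma 2). We then find the cheapest way to reach the front of the bid queue when time at each level has a given price (Lemma 3). Theorem 1 identifies those prices. Define

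$$\alpha_i(\nu):=\kappa_i(\nu-p_i)^+,\qquad A(\nu):=\nu C-\sum_{i=0}^Nq_i(\nu-p_i)^+. \tag{10}$$

A trader who values a share at $\nu$ earns surplus at rate $\alpha_i(\nu)$ from the refill of level $i$.

**Lemma 2 (Market Orders Only).** *The least cost of a market-only plan is*

$$U_\infty:=\max_{\nu\in\mathbb R}\Big\{A(\nu)-T\max_{0\le i\le N}\alpha_i(\nu)\Big\}. \tag{11}$$

*It is attained by a plan that spends positive time at no more than two levels. For any maximizer $\nu$, these levels maximize $\alpha_i(\nu)$. Moreover, $x_i=q_i+\kappa_il_i$ if $p_i<\nu$, and $x_i=0$ if $p_i>\nu$.*

The next condition says that a higher bid does not attract fewer sellers. We impose it only where stated.

**Assumption 3 (Monotone Sell Flow).** *$m_0\le m_1\le\dots\le m_N$.*

Let $\mathcal W_k:=\{w\in\mathbb R_+^{k+1}:G(w)\le0\}$. For $w\in\mathcal W_k$, let $\iota_w(z)$ be the best-ask level at the moment when $z$ shares remain ahead of the trader.

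**Lemma 3 (Reaching the Front of the Queue).** *Let $c\in\mathbb R_+^{k+1}$.*

*(i) Increasing a coordinate preserves membership in $\mathcal W_k$. Every $w\in\mathcal W_k$ satisfies*

$$\sum_ic_iw_i\ \ge\ \int_0^Z\frac{c_{\iota_w(z)}}{m_{\iota_w(z)}+\gamma z}\,dz\ \ge\ I_k(c):=\int_0^Z\min_{i\le k}\frac{c_i}{m_i+\gamma z}\,dz. \tag{12}$$

*The first inequality is an equality if $G(w)=0$.*

*(ii) Under Assumption 3, $G$ is convex, and $\min_{w\in\mathcal W_k}\sum_ic_iw_i=I_k(c)$.*

The pointwise minimum in (12) ignores the fact that the price cannot come back down. Under Assumption 3, the minimizing levels can be chosen in increasing order, so this constraint costs nothing.

**Theorem 1 (Optimal Policy).** *Suppose Assumption 3 holds. Either the plan of Lemma 2 is optimal, or there are a tight optimal plan of some type $(k,n)$ and real numbers $\nu,h$ with the following properties. Put*

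$$\alpha_i:=\kappa_i(\nu-p_i)^++(p_i-\nu)^+(\gamma q_i-\kappa_i)e^{-\gamma l_i}\mathbf 1\{i<n\}. \tag{13}$$

*(a) Limit orders: $y_i=m_iv_i$ if $b_i<\nu$, and $y_i=0$ if $b_i>\nu$.*

*(b) Market orders: $x_i=q_i+\kappa_il_i$ if $p_i<\nu$, and $x_i=u_i(l_i)\mathbf 1\{i<n\}$ if $p_i>\nu$.*

*(c) Waiting phase: $h\ge\alpha_i$ for $i\le k$, and for almost every $z\in(0,Z)$,*

$$\iota_w(z)\in\operatorname*{arg\,min}_{0\le i\le k}\ \frac{h-\alpha_i}{m_i+\gamma z}. \tag{14}$$

*(d) Filling phase: $\alpha_i+m_i(\nu-b_i)^+\le h$ for $k\le i\le n$, with equality if $v_i>0$. Among the levels with $p_i<\nu$ or $i=n$, at most two have $v_i>0$.*

*Conversely, a tight plan satisfying (a)–(d) is the cheapest of its type, provided $\gamma q_0\ge\kappa_0$ or $\nu\ge p_0$. If $\gamma q_0\ge\kappa_0$, the plans of each type form a convex set, so $V$ is the least of the values of $O(N^2)$ convex programs.*

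The multiplier $\nu$ is the shadow price of a share, and $h$ is the shadow price of time. Waiting at level $i$ has net cost $h-\alpha_i$ per unit time and advances the limit order at speed $m_i+\gamma z$. The index (14) is therefore the cost of moving one share forward. Far back in the queue, cancellations do most of the work. Near the front, progress depends on market sell orders, and it can pay to raise the price to attract them.

Suppose the trader moves from level $i$ to level $j$ while waiting, and that $c_j>c_i$, where $c_i:=h-\alpha_i$. Equating the two indices gives the position $z_{ij}$ at which she moves. If she occupies level $i$ from position $z'$ down to $z''$, then (3) gives the time spent there:

$$z_{ij}=\frac{c_im_j-c_jm_i}{\gamma(c_j-c_i)},\qquad w_i=\frac1\gamma\log\frac{m_i+\gamma z'}{m_i+\gamma z''}. \tag{15}$$

The second term in (13) is needed for wide spreads. There the trader might empty a queue priced above $\nu$ only to pull up the bid, and she then lets that queue evolve untouched until she leaves it.

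When $\gamma q_0<\kappa_0$, constraint (7) at level $0$ is not convex. Properties (a)–(d) still hold, but the programs are in general convex only after $l_0$ is fixed. The next section removes this qualification for one-tick spreads and for constant sell flow.

## 5. An Exact Market Impact Formula

The implementation shortfall per share is $V/C-(p_0+b_0)/2$, so a formula for $V$ is a market impact model. For $0\le k\le N$, define

$$H_k(\nu):=\max_{0\le i\le N}\big\{\alpha_i(\nu)+m_i(\nu-b_i)^+\mathbf 1\{i\ge k\}\big\},$$

$$U_k:=\sup_{\nu\in\mathbb R,\ h\ge H_k(\nu)}\Big\{A(\nu)-hT+\int_0^Z\min_{i\le k}\frac{h-\alpha_i(\nu)}{m_i+\gamma z}\,dz\Big\}. \tag{16}$$

This is a concave maximization in two variables, whatever the number of levels. Its value may be $+\infty$.

**Theorem 2 (Optimal Cost).** *Suppose Assumption 3 holds, and either the spread is one tick or $m_i$ is constant. Then, for every $q_0>0$,*

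$$V=\min\{U_0,\dots,U_N,U_\infty\}. \tag{17}$$

*If $V<U_\infty$, the supremum defining $U_k$ is attained for the level $k$ in Theorem 1. Any maximizer $(\nu,h)$ serves in that theorem, and (13) then reduces to $\alpha_i=\kappa_i(\nu-p_i)^+$.*

**Corollary 1.** *(i) Let $m_i=m$ for all $i$, with any spread, and put $t_{\rm drain}:=\gamma^{-1}\log(1+\gamma Z/m)$. If $T\le t_{\rm drain}$, then $V=U_\infty$. Otherwise,*

$$V=\min_{0\le k\le N}\ \sup_\nu\Big\{A(\nu)-t_{\rm drain}\max_{i\le k}\alpha_i(\nu)-(T-t_{\rm drain})H_k(\nu)\Big\}.$$

*(ii) Let the spread be one tick and $\kappa_i$ be nonincreasing, with arbitrary $m_i$. Then (17) holds with each $m_i$ replaced by $\bar m_i:=\max_{j\le i}m_j$.*

Part (ii) includes equal refill rates. For a one-tick spread, it therefore gives the optimal cost under the rate assumptions of MMZ.

## 6. The Role of the Assumptions

### 6.1. When One Price Level Suffices

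Let $Y:=m_0\big(T-\gamma^{-1}\log(1+\gamma Z/m_0)\big)^+$. In our notation, the MMZ policy has $l_0=T$. It buys the cheapest $C$ shares from a supply of $Y$ at $b_0$, of $q_0+\kappa_0T$ at $p_0$, and of $q_i$ at each higher $p_i$.

**Proposition 1.** *If $\kappa_i\le\kappa_0$ and $m_i\le m_0$ for all $i$, the MMZ policy is optimal.*

MMZ state no such condition on $m_i$. Their argument fixes the price path by optimizing market orders alone, and so omits the effect of that path on limit order fills.

**Example 1.** Take $\gamma=Z=1$, $\kappa_i=1$, $T=2$, $C=20$, and

$$p=(100,101,102),\quad b=(99,100,101),\quad q=(1,2,30),\quad m=(1,10,10).$$

The MMZ policy has $y_0=2-\log2$ and $x=(3,\,2,\,13+\log2)$. It costs $2026+3\log2$.

Instead, buy the single share at level $0$ immediately and stay at level $1$. The queue drains at time $\log1.1$, which leaves room for more than $19$ limit order fills. Taking $x_1=4$ and $y_1=15$ costs $2004$. This alternative is also feasible in the simplified program (17)–(24) of MMZ.

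No fixed number of price stages repairs the policy.

**Proposition 2 (Arbitrarily Many Stages).** *For every $J\ge1$, there is an instance with equally spaced prices, a one-tick spread, constant $\kappa_i$ and nondecreasing $m_i$ in which every optimal plan has $w_0,\dots,w_J>0$.*

### 6.2. Nonmonotone Sell Flow

Without Assumption 3, the index may call for levels in an order that the price cannot follow. The trader must then decide which levels to skip, and these decisions can encode a hard problem.

**Theorem 3 (Complexity).** *Consider instances with rational data and a one-tick spread, on a price grid that need not be uniform.*

*(a) Under Assumption 3, $V$ can be computed to within $2^{-L}$ in time polynomial in $L$ and the input length.*

*(b) Without Assumption 3, computing $V$ to within $1/2$ is NP-hard.*

The reduction is from Subset Sum and uses large numbers and unequal price increments. We do not claim strong NP-hardness, or hardness on a uniform grid.

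## A. Proofs

We use two facts about a proper convex function on $\mathbb R^d$. It has a subgradient at each interior point of its domain, and it equals its biconjugate if it is lower semicontinuous (Rockafellar, 1970, Theorems 23.4 and 12.2).

**Proof of Lemma 1.** There are finitely many types, and the plans of each type form a compact set. By Assumption 2, buying all $C$ shares at time zero gives a plan. Hence a cheapest plan exists.

*From a policy to a plan.* Let $n=a_T$, and let $l_i,x_i,y_i$ be the policy's durations and purchases. Measure time from the arrival at level $i$. By (1), the final length of that queue has the two expressions

$$q_i+\kappa_il_i-\gamma\int_0^{l_i}Q_i(s)\,ds-x_i\;=\;u_i(l_i)-\int_{[0,l_i]}e^{-\gamma(l_i-s)}\,dX_i(s).$$

This length is nonnegative, so the left side gives $x_i\le q_i+\kappa_il_i$. It is zero for $i<n$, so the right side gives (7).

If $y=0$, we have a market-only plan. Otherwise $D<T$. Put $k=a_D$, and split $l$ into the times $w$ before $D$ and $v$ after $D$. Then $G(w)=0$ and $y_i\le m_iv_i$. In both cases the plan has the same cost as the policy.

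*From a plan to a policy.* Suppose first that all $\theta_i>0$. By (1), the prescribed trades keep queue $i$ at $\theta_iu_i(s)>0$ until the closing block. They therefore produce the durations $l$ and the purchases $x$.

If $y\neq0$, then $G(w)\le0$ gives $D\le|w|$. For each $j$, the limit order has thus received at least $\sum_{i\le j}y_i$ shares by the end of the stay at level $j$. It is completed by $T$. Since $b_i$ is increasing, it costs at most $\sum_ib_iy_i$.

Now replace each $\theta_i=0$ by $\varepsilon$. This preserves the price path and loses $O(\varepsilon)$ shares. If $n<N$, buy them at $T$, which does not empty level $N$ for small $\varepsilon$. If $n=N$, Assumption 2 gives a level with $x_i<q_i$. There $\theta_i>0$ and (9) is strictly decreasing in $\theta_i$, so a small reduction of $\theta_i$ recovers the missing shares. ■

The same argument shows that a plan with $y\ne0$ can be made tight without raising its cost: split $l$ at the actual draining time and use the actual fills.

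**Proof of Lemma 2.** Consider the linear program that minimizes $\sum_{i=0}^Np_ix_i$ subject to

$$l\ge0,\qquad \sum_il_i=T,\qquad 0\le x_i\le q_i+\kappa_il_i,\qquad \sum_ix_i=C.$$

Every market-only plan is feasible for it. Dualizing the last constraint shows that its value is (11). Complementary slackness gives the assertions involving $\nu$ for every optimal solution.

Take an optimal solution and fix the ratios $x_i/(q_i+\kappa_il_i)$. What remains is a linear program in $l\ge0$ with two equality constraints. It has an optimum with at most two positive coordinates.

Let $n$ be the highest level with $x_n>0$. Optimality forces $x_i=q_i+\kappa_il_i$ for $i<n$, so (7) holds. Moving all time spent above $n$ to level $n$ gives the required plan. ■

**Proof of Lemma 3.** (i) Increasing $w_i$ adds a positive piece to the integral in (4). It also shifts the later pieces to times where $e^{\gamma t}$ is larger. Hence $G(w)\le0$ is preserved.

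On $[0,D]$, equation (3) permits the substitution $dt=-dz/(m_{a_t}+\gamma z)$. The middle term of (12) is therefore $\int_0^Dc_{a_t}\,dt$. This proves (12), since $D\le|w|$, with equality when $G(w)=0$.

(ii) Put $R_i:=w_i+\dots+w_k$ and $m_{-1}:=0$. Then $m^w(t)=\sum_i(m_i-m_{i-1})\mathbf 1\{t\ge|w|-R_i\}$ almost everywhere, and so

$$G(w)=Ze^{-\gamma R_0}+\frac1\gamma\sum_{i=0}^k(m_i-m_{i-1})e^{-\gamma R_i}-\frac{m_k}\gamma. \tag{A.1}$$

Under Assumption 3 the exponentials have nonnegative coefficients, so $G$ is convex.

Let $\iota(z)$ be the largest minimizer of $c_i/(m_i+\gamma z)$ over $i\le k$. For $i<j$, level $j$ is at least as good as level $i$ exactly when

$$c_j\le c_i\,\frac{m_j+\gamma z}{m_i+\gamma z}.$$

The right side is nonincreasing in $z$. If the inequality holds at $z$, it therefore holds at all smaller positions. It follows that $\iota(z)$ can only rise as $z$ falls. Set

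$$w_i=\int_{\{z\in(0,Z):\,\iota(z)=i\}}\frac{dz}{m_i+\gamma z}.$$

Then $G(w)=0$ and $\iota_w=\iota$ almost everywhere, so both inequalities in (12) are equalities. ■

**Proof of Theorem 1.** Suppose no market-only plan is optimal. Then every optimal plan has $y\ne0$, and a tight optimal plan exists.

*Step 1: choice of plan.* Among tight optimal plans, take one with the fewest positive $v_i$. Call level $i$ *scalable* if $x_i=q_i+\kappa_il_i$ or $i=n$.

Suppose three scalable levels have $v_i>0$. Vary these three times while holding $w$ and the ratios $x_i/(q_i+\kappa_il_i)$ and $y_i/v_i$ fixed. Constraints (5)–(7) are preserved. Total time, quantity and cost are affine in the three times, so some nonzero direction preserves (8).

Small moves in this direction and its opposite are both feasible, so the cost is constant along it. Moving until one of the times vanishes contradicts minimality. Hence at most two scalable levels have $v_i>0$.

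If $n<N$ and $x_n=q_n+\kappa_nl_n$, append level $n+1$ with all variables zero and increase $n$ by one. This preserves the property just proved. Now some $x_i$ is strictly below its upper bound; when $n=N$, this follows from Assumption 2.

*Step 2: multipliers.* By (2), $u_i$ is convex if $\gamma q_i\ge\kappa_i$, which holds for all $i\ge1$. In that case put $\tilde u_i=u_i$. If $\gamma q_0<\kappa_0$, then $u_0$ is concave, and we let $\tilde u_0\ge u_0$ be its tangent at the chosen plan's $l_0$.

For all $l'\ge0$ near $l$, we have $\tilde u_i(l'_i)\le q_i+\kappa_il'_i$. For the tangent, this holds because its slope is below $\kappa_0$, and the inequality is strict at $l_0$ unless $l_0=0$.

Let $\mathcal F$ be the set of nonnegative $(w,v,x,y)$ satisfying (5)–(7) with $\tilde u$ in place of $u$. It is convex by Lemma 3 and contains our plan. Any of its points that satisfies (8) is a plan.

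Map each point of $\mathcal F$ to its total quantity and total time. For small $\eta>0$, the image contains:

- $(C-\eta,T)$, by lowering a positive $y_i$;
- $(C+\eta,T)$, by raising an $x_i$ that is below its upper bound;
- $(C,T+\eta)$, by raising $v_n$;
- some point $(C',T-\eta)$, by lowering a positive $v_i$, setting $y=0$ and putting $x$ at its upper bounds.

The image is convex, so $(C,T)$ is in its interior. The least cost over $\mathcal F$, as a function of quantity and time, is convex and finite on the image. Let $(\nu,-h)$ be a subgradient at $(C,T)$. Our plan then minimizes over $\mathcal F$ the function

$$\mathcal L:=\sum_i\big[(p_i-\nu)x_i+(b_i-\nu)y_i+hl_i\big]. \tag{A.2}$$

*Step 3: the conditions.* Minimizing (A.2) in $y$ and $x$ gives (a) and (b). By (b), levels with $p_i<\nu$ are scalable, so Step 1 gives the last assertion of (d). Define

$$r_i(s):=(\nu-p_i)^+(q_i+\kappa_is)-(p_i-\nu)^+\tilde u_i(s)\mathbf 1\{i<n\}.$$

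The pair $(w,v)$ is a local minimizer, over the convex set $\mathcal W_k\times\mathbb R_+^{\{k,\dots,n\}}$, of

$$\sum_i\big[hl_i-r_i(l_i)-m_i(\nu-b_i)^+v_i\big]. \tag{A.3}$$

Since $r_i'(l_i)=\alpha_i$, the first-order condition in $v$ is the rest of (d).

The first-order condition in $w$ says that $w$ minimizes $\sum_{i\le k}(h-\alpha_i)w'_i$ over $w'\in\mathcal W_k$. Coordinates can be increased within $\mathcal W_k$, so $h-\alpha_i\ge0$. By Lemma 3(ii), the minimum is $I_k(h-\alpha)$. Thus equality holds throughout (12), which gives (14).

*Step 4: the converse.* Let a tight plan satisfy (a)–(d), and now define $r_i$ with $u_i$ itself. If $\gamma q_0\ge\kappa_0$ or $\nu\ge p_0$, every $r_i$ is concave.

For any plan of the same type, $\mathcal L$ is at least (A.3). For the given plan the two are equal, by (a) and (b). By (8) and concavity, the cost of another plan $(w',v',x',y')$ minus that of the given plan is at least

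$$\sum_{i\le k}(h-\alpha_i)(w'_i-w_i)+\sum_{i=k}^n\big(h-\alpha_i-m_i(\nu-b_i)^+\big)(v'_i-v_i).$$

The first sum is nonnegative by (c), tightness and Lemma 3(i). The second is nonnegative by (d).

Finally, if $\gamma q_0\ge\kappa_0$, then $G$ and all the $u_i$ are convex, so the plans of each type form a convex set. ■

For the remaining proofs, a *relaxed plan of type $k$*, where $k\in\{0,\dots,N,\infty\}$, is defined like a plan of type $(k,N)$ but without (7). Every plan is a relaxed plan. The next lemma does not use Assumption 3.

**Lemma 4 (Relaxation).** *If the spread is one tick or $m_i$ is constant, every relaxed plan costs at least $V$.*

**Proof.** Keep $(w,v)$ fixed. Reallocate the $C$ shares among the capacities (6), cheapest first, breaking ties in favor of market orders. This does not raise the cost.

For a one-tick spread, let $n$ be the highest level with $x_n+y_n>0$. For $i<n$ we have $p_i\le b_n<p_n$, so $x_i$ is at its upper bound and (7) holds. If $y=0$, replace $(w,v)$ by $(0,l)$ and $k$ by $\infty$. Otherwise $k\le n$. In either case $w$ vanishes above $n$, and moving all time spent above $n$ into $v_n$ gives a plan.

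For constant $m_i$, let $n$ be the highest level with $x_n>0$, or $0$ if there is none. Again (7) holds. Move $w_i,v_i,y_i$ from every $i>n$ to level $n$, and replace a finite $k$ by $\min\{k,n\}$. Since $G$ now depends only on $|w|$, the result is a plan, and its cost is no greater. ■

**Proof of Theorem 2.** By Lemmas 1 and 4, $V$ is the least cost of a relaxed plan. For type $\infty$ this cost is $U_\infty$, by the proof of Lemma 2.

Fix a finite $k$. Let $\mathcal F_k$ be the set of nonnegative points satisfying (5) and (6) with $n=N$. Let $\phi(C',T')$ be the least cost over its points with quantity $C'$ and time $T'$, and $+\infty$ if there are none.

The set $\mathcal F_k$ is nonempty, closed and convex, and its points with time at most a given bound form a compact set. Hence $\phi$ is proper, convex and lower semicontinuous. Biconjugation gives

$$\phi(C,T)=\sup_{\nu,h}\Big\{\nu C-hT+\inf_{\mathcal F_k}\mathcal L\Big\}.$$

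After minimizing in $x$ and $y$, the expression in braces becomes

$$A(\nu)-hT+\inf_{w\in\mathcal W_k}\sum_{i\le k}\big(h-\alpha_i(\nu)\big)w_i+\sum_{i\ge k}\inf_{v_i\ge0}\big(h-\alpha_i(\nu)-m_i(\nu-b_i)^+\big)v_i.$$

This is $-\infty$ unless every coefficient is nonnegative, that is, unless $h\ge H_k(\nu)$. In that case Lemma 3 identifies it with the expression in (16). So $\phi(C,T)=U_k$, which proves (17).

If $V<U_\infty$, the plan chosen in the proof of Theorem 1 is optimal among relaxed plans of its type $k$. Since $\mathcal F\subset\mathcal F_k$, Step 2 shows that $(C,T)$ is interior to the domain of $\phi$. A subgradient there attains the supremum.

For any maximizer $(\nu,h)$, the plan minimizes $\mathcal L$ over $\mathcal F_k$, and hence over $\mathcal F$. Step 3 therefore applies. Minimality over $\mathcal F_k$ also gives $x_i=0$ whenever $p_i>\nu$. As $x_i\ge u_i(l_i)>0$ for $i<n$, the second term of (13) vanishes. ■

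**Proof of Corollary 1.** (i) If $T\le t_{\rm drain}$, no limit order is filled. Otherwise, the integral in (16) equals $t_{\rm drain}\big(h-\max_{i\le k}\alpha_i(\nu)\big)$, so $h=H_k(\nu)$ is optimal. Since $H_N(\nu)\ge\max_i\alpha_i(\nu)$, we have $U_N\le U_\infty$, and $U_\infty$ can be dropped from (17).

(ii) Every plan for $m$ is a plan for $\bar m$. Conversely, take a plan for $\bar m$. Let $j(i)\le i$ be the first level with $m_{j(i)}=\bar m_i$. Move $w_i$, $v_i$, $y_i$ and the part $(x_i-q_i)^+$ of $x_i$ from level $i$ to level $j(i)$.

The map $j$ is nondecreasing, so the sell rate as a function of time is unchanged, and so is $G$. Also $(x_i-q_i)^+\le\kappa_il_i\le\kappa_{j(i)}l_i$. We obtain a relaxed plan for $m$, of type $j(k)$ or $\infty$, at no greater cost. By Lemma 4 the two problems have the same value, and Theorem 2 applies to $\bar m$. ■

**Proof of Proposition 1.** Since $m_i\le m_0$, no plan drains the bid queue earlier, or fills faster, than one that stays at level $0$. Every plan thus satisfies

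$$\sum_iy_i\le Y,\qquad\sum_{i\le j}x_i\le\kappa_0T+\sum_{i\le j}q_i\quad\text{for all }j.$$

No purchase has a price below $b_0$. Hence, for every price $\pi$, the MMZ policy buys at least as many shares at prices up to $\pi$ as any plan does. It therefore has the least cost. ■

**Proof of Proposition 2.** Measure prices relative to $p_0$. Take $p_i=i$, $b_i=i-1$ and $\gamma=\kappa_i=1$. Let $m_0=1$ and $m_i-m_{i-1}=\Delta_i:=(J+1-i)^+$. Put $N=J+m_J$, $\nu=N$, and $q_i=2$ for $i<N$.

Here $\alpha_i(\nu)=N-i$. The numbers $\beta_i:=\alpha_i(\nu)+m_i(\nu-b_i)$ satisfy

$$\beta_i-\beta_{i-1}=\Delta_i(N-i+1)-m_{i-1}-1.$$

This is positive for $i\le J$ and negative for $i>J$. So $h:=\beta_J=\max_i\beta_i>N$. Put $c_i:=h-N+i>0$.

The index $c_i/(m_i+z)$ is below that of level $i-1$ when $z<z_i:=c_i\Delta_i-m_i$, and above it when $z>z_i$. We have $z_{i+1}=z_i-c_i$ for $1\le i\le J$. Also $z_J=m_J^2>0$, and $z_i<0$ for $i>J$.

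Take $Z=z_1+1$. Apart from finitely many positions in $(0,Z)$, the index has a unique minimizer over all levels. Each of $0,\dots,J$ is that minimizer on an interval, and no other level is. Let $w^*$ be the corresponding waiting times. Choose $T>|w^*|$ with $(h-N)T>I_N(c)$.

Consider the plan of type $(J,N)$ with $w=w^*$, $v_J=T-|w^*|$, $y_J=m_Jv_J$, $x_i=q_i+l_i$ for $i<N$, and $x_N=1$. Let $C$ be its total quantity, and set $q_N=C$. Assumptions 1 and 2 hold, and this plan costs $A(\nu)-hT+I_N(c)$.

By Lemma 2, a market-only plan costs at least $A(\nu)-NT$, which is larger. By (6), (8) and $h\ge\beta_i$, any other plan costs at least

$$A(\nu)-hT+\sum_ic_iw_i\ \ge\ A(\nu)-hT+I_N(c).$$

So our plan is optimal, and every optimal plan has $\sum_ic_iw_i=I_N(c)$. By (12), it follows the unique minimizer almost everywhere. Hence $w_0,\dots,w_J>0$. ■

**Proof of Theorem 3(a).** For finite $k$, let $\mathcal P_k$ be the nonempty rational polytope obtained by deleting $G(w)\le0$ from the definition of a relaxed plan. Define

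$$f_k:=\sum_i(p_ix_i+b_iy_i)+(p_N-b_0)\,G(w)^+.$$

We claim that $f_k\ge V$ on $\mathcal P_k$. If $G(w)\le0$, this is Lemma 4.

Suppose $G(w)=\eta>0$, and follow the price path $l$. At time $|w|$ there are $\eta$ shares ahead, and they leave at rate at least $m_{a_t}$. Split $l=w'+v'$ at the actual draining time, taking $v'=0$ if the queue does not drain before $T$. Then $v'\le v$ and $\sum_im_i(v_i-v'_i)\le\eta$.

Replacing $y_i$ by $\min\{y_i,m_iv'_i\}$ loses at most $\eta$ shares. By Assumption 2, they can be added to $x$ within (6), at an extra cost of at most $(p_N-b_0)\eta$. The result is a relaxed plan, regarded as market-only if $v'=0$. Lemma 4 proves the claim.

It follows that $V$ is the least of $U_\infty$ and the $N+1$ numbers $\min_{\mathcal P_k}f_k$. The first is the value of a linear program.

For the others, use (A.1) and extend $e^{-r}$ by $1-r$ for $r<0$. Then $f_k$ is convex on the whole space, has a Lipschitz constant of polynomial bit length, and can be evaluated in time polynomial in the required number of bits. The ellipsoid method finds the minimum of such a function over a rational polytope, to within $2^{-L}$, in polynomial time (Grötschel et al., 1988, Section 4.3, applied in the affine hull of the polytope). ■

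**Proof of Theorem 3(b).** An instance of Subset Sum consists of positive integers $\omega_1,\dots,\omega_J$, with sum $\Omega$, and an integer $B$ with $1\le B\le\Omega$. It is NP-complete to decide whether some set $I$ has $\omega(I):=\sum_{j\in I}\omega_j=B$ (Karp, 1972).

Put $\delta:=(100\Omega^2)^{-2}$. Below, all constants in $O(\cdot)$ are bounded by a fixed polynomial in $\Omega$, uniformly over plans; note that $J\le\Omega$. We take $\varepsilon=(2\Omega)^{-d}$ for a sufficiently large absolute integer $d$. All the data then have polynomial bit length.

*Step 1: the book.* Let $T=Z=3J$, $N=3J+1$ and $\gamma=\varepsilon$. Set $g_0=0$, $g_N=3J$, and, for $1\le j\le J$,

$$(g_{3j-2},\,g_{3j-1},\,g_{3j})=(3j-1,\ 3j-2,\ 3j).$$

Let $e_{3j-1}=\frac23\delta\omega_j$, and let all other $e_i$ be zero. Define

$$m_i=1+\varepsilon g_i,\qquad\kappa_i=1-\varepsilon g_i+\varepsilon^2\big(Tg_i-\tfrac12g_i^2+e_i\big).$$

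Take $b_0=1$ and $p_0=2$. Let $p_i-p_{i-1}=\omega_j$ for $i\in\{3j-2,3j-1,3j\}$, let $p_N=\varepsilon^{-4}$, and let $b_i=p_{i-1}$ for $i\ge1$. Finally, take $q_i=2/\varepsilon$ for $i<N$ and $q_N=C$, where $C>2/\varepsilon$ is specified in Step 4.

Since $0<\kappa_i<2\le\gamma q_i$, Assumption 1 holds with $\lambda_i=\gamma q_i$ and $\mu_i=\lambda_i-\kappa_i$. Assumption 2 holds as well.

Levels $N$ and $3J$ have the same $m_i$ and $\kappa_i$. We describe a price path by $l=(l_0,\dots,l_{3J})$, counting time at level $N$ in $l_{3J}$. Let $g(t)$ be the value of $g_i$ at the level occupied at time $t$.

*Step 2: the available quantity.* Since $m_i\ge1$ and $Z=T$, the queue drains at some $D<T$. Let $Y(l):=\int_D^Tm_{a_t}\,dt$ be the largest possible limit order fill. Continuing (3) past $D$ gives $-z(T)=\int_D^Te^{-\varepsilon(T-t)}m_{a_t}\,dt$. Solving (3) from time zero instead gives

$$\begin{aligned}-z(T)&=\int_0^Te^{-\varepsilon(T-t)}\big(1+\varepsilon g(t)\big)\,dt-Te^{-\varepsilon T}\\&=\frac{\varepsilon T^2}2-\frac{\varepsilon^2T^3}3+\varepsilon\int_0^Tg\,dt-\varepsilon^2\int_0^T(T-t)g\,dt+O(\varepsilon^3).\end{aligned}$$

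Comparing the two expressions shows that $T-D$ and $Y(l)$ are $O(\varepsilon)$. Consequently,

$$0\le Y(l)+z(T)\le\varepsilon(T-D)Y(l)=O(\varepsilon^3).$$

Write $E(l):=\int_0^T(g(t)-t)^2dt$. Adding $\sum_i\kappa_il_i$ and completing the square yields

$$Y(l)+\sum_i\kappa_il_i=T+\frac{\varepsilon T^2}2+\varepsilon^2\Big(-\frac{T^3}6-\frac{E(l)}2+\sum_ie_il_i\Big)+O(\varepsilon^3). \tag{A.4}$$

*Step 3: the minimizers of $E$.* Let $\tau_i=l_0+\dots+l_i$. Differentiating in each $\tau_i$ shows that, up to an additive constant,

$$E=\sum_{i<3J}(g_{i+1}-g_i)\Big(\tau_i-\frac{g_i+g_{i+1}}2\Big)^2.$$

For a given $j$, let $r\le r'\le r''$ be $\tau_{3j-3},\tau_{3j-2},\tau_{3j-1}$, each reduced by $3(j-1)$. Write $r'=(1-\sigma)r+\sigma r''$ with $\sigma\in[0,1]$. The three corresponding terms, plus $\frac12$, equal

$$\begin{aligned}\Phi_j&:=2(r-1)^2-(r'-\tfrac32)^2+2(r''-2)^2+\tfrac12\\&=\sigma\big[2(r-1)^2+(r''-\tfrac52)^2\big]+(1-\sigma)\big[(r-\tfrac12)^2+2(r''-2)^2\big]\\&\qquad+\sigma(1-\sigma)(r''-r)^2.\end{aligned}$$

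So $\Phi_j\ge0$. It vanishes at $(r,r',r'')=(1,\frac52,\frac52)$, which we call *off*, and at $(\frac12,\frac12,2)$, which we call *on*.

If $\sigma\ge\frac12$, then $|r-1|$ and $|r''-\frac52|$ are at most $\sqrt{2\Phi_j}$. Also $(r''-r')^2\le\sigma(1-\sigma)(r''-r)^2\le\Phi_j$. The triple is thus within $3\sqrt{\Phi_j}$ of *off* in each coordinate. If $\sigma\le\frac12$, the same bound holds for *on*.

Let $l^I$ be the path whose $j$th triple is *on* for $j\in I$ and *off* otherwise. Direct integration gives $E(l^I)=3J/4$. Hence, for every path,

$$E(l)=\tfrac34J+\Phi(l),\qquad\Phi:=\sum_j\Phi_j.$$

Put $P(l):=\sum_ip_il_i=p_{3J}T-\sum_{i<3J}(p_{i+1}-p_i)\tau_i$. An *on* triple has $l_{3j-1}=\frac32$ and coordinate sum $3$. An *off* triple has $l_{3j-1}=0$ and coordinate sum $6$. Therefore

$$\sum_ie_il^I_i=\delta\,\omega(I),\qquad P(l^I)=P(l^\emptyset)+3\,\omega(I). \tag{A.5}$$

*Step 4: the reduction.* Define

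$$C:=\sum_{i<N}q_i+T+\frac{\varepsilon T^2}2+\varepsilon^2\Big(-\frac{T^3}6-\frac{3J}8+\delta\big(B-\tfrac12\big)\Big),$$

$$K:=\sum_{i<N}p_iq_i+P(l^\emptyset)+3B.$$

Suppose $\omega(I)=B$. Follow $l^I$ with $n=3J$, taking every available share and every limit order fill. By (A.4) and (A.5), the total exceeds $C$ by $\varepsilon^2(\delta/2+O(\varepsilon))>0$. Remove this excess from $x_{3J}$. Since $\kappa_i=1+O(\varepsilon)$ and $Y(l^I)=O(\varepsilon)$, the resulting plan costs at most $K+O(\varepsilon)$. Thus $V\le K+\frac12$.

Conversely, suppose some plan costs at most $K+2$. All prices are positive and $K=O(1/\varepsilon)$, so $x_N=O(\varepsilon^3)$. By (6), (8) and (A.4),

$$0\le\sum_{i<N}(q_i+\kappa_il_i-x_i)\le\varepsilon^2\Big(-\frac{\Phi(l)}2+\sum_ie_il_i-\delta\big(B-\tfrac12\big)+O(\varepsilon)\Big). \tag{A.6}$$

As $B\ge1$, this implies $\Phi(l)\le2\sum_ie_il_i\le4\delta\Omega^2$. By Step 3, there is a set $I$ such that each $\tau_i$ is within $6\Omega\sqrt\delta=0.06/\Omega$ of its value under $l^I$. By (A.5),

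$$\sum_ie_il_i\le\delta\big(\omega(I)+0.08\big),\qquad P(l)\ge P(l^\emptyset)+3\omega(I)-0.18.$$

The first bound and (A.6) give $\omega(I)\ge B-0.58-O(\varepsilon)$. Since $\omega(I)$ is an integer, $\omega(I)\ge B$.

The unused capacity in (A.6) is $O(\varepsilon^2)$. By the second bound, the plan therefore costs at least

$$\sum_{i<N}p_iq_i+P(l)-O(\varepsilon)\ \ge\ K+3\big(\omega(I)-B\big)-0.18-O(\varepsilon).$$

Its cost is at most $K+2$, so $\omega(I)\le B$. Hence $\omega(I)=B$.

We have shown that $V\le K+\frac12$ if the Subset Sum instance has a solution, and $V>K+2$ if it does not. An estimate of $V$ to within $\frac12$ distinguishes the two cases. ■
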